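\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{Elementary Converses for Gaussian Exact Common Information and Exact Channel Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu recently proved two conjectures of Yu and Tan on a Gaussian pair with correlation $0\le\rho<1$: the exact common information equals $\frac12\log\frac{1+\rho}{1-\rho}+\frac{\rho}{1+\rho}$, and the Yu--Tan inner bound for exact channel synthesis is tight. We give short, self-contained proofs of both converses. The achievability results of Yu and Tan are quoted, not reproved. Our argument bounds the probability of each single value of the common random variable, and then averages the logarithm of that bound. The main tool is a Gaussian case of the Pr\'ekopa--Leindler inequality, proved here by comparing lengths of intervals. Couplings, transport inequalities, the Blaschke--Santal\'o inequality and matrix inequalities are not needed.
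\end{abstract}

\begin{IEEEkeywords}
Gaussian sources, Exact common information, Exact channel synthesis, Pr\'ekopa--Leindler inequality
\end{IEEEkeywords}

\section{Introduction}

\subsection{Common information}

How much randomness must two terminals share in order to produce correlated outputs without communicating? When the target law $\pi_{XY}$ need only be approximated, the answer is Wyner's common information \cite{Wyner},
\[
C_{\rm Wyner}(\pi_{XY})=\inf_{W:\,X-W-Y}I(X,Y;W).
\]
Kumar, Li, and El Gamal \cite{KLE} asked the same question with no error allowed. An \emph{exact synthesis code} of blocklength $n$ is a discrete random variable $W$ together with kernels $P_{X^n|W}$ and $P_{Y^n|W}$ satisfying
\begin{equation}
\sum_w P_W(w)\,P_{X^n|W=w}\otimes P_{Y^n|W=w}=\pi_{XY}^{\otimes n}.\label{eq:code}
\end{equation}
The \emph{exact common information} is
\[
C_{\rm Exact}(\pi_{XY})=\lim_{n\to\infty}\frac1n\inf H(W),
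\]
where the infimum runs over these codes. It is never below $C_{\rm Wyner}$, and Yu and Tan \cite{YTexact} showed that it can be strictly larger. Throughout, logarithms are natural.

\subsection{Distributed channel synthesis}

In channel synthesis the first sequence is given to a sender, who is allowed to communicate. The sender and a receiver both know a key $K$, which is uniform on $\{1,\dots,\lfloor e^{nR_0}\rfloor\}$ and independent of $X^n\sim\pi_X^{\otimes n}$. The sender draws a discrete message $M$ from a kernel $P_{M|X^nK}$, and the receiver draws $Y^n$ from a kernel $P_{Y^n|MK}$.

\begin{defn}\label{def:region}
The admissible region $\mathcal R_{\rm Exact}(\pi_{XY})$ is the closure of the set of pairs $(R_0,R)\in[0,\infty)^2$ for which some blocklength $n$ and some such kernels give $(X^n,Y^n)\sim\pi_{XY}^{\otimes n}$ and $H(M|K)\le nR$.
\end{defn}

For approximation in total variation, the tradeoff between the two rates was found by Cuff \cite{Cuff} and by Bennett et al.\ \cite{Bennett}. Yu and Tan \cite{YTchannel} studied the exact tradeoff and determined it for doubly symmetric binary sources.

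\subsection{The Gaussian setting}

For $0\le\rho<1$, let $\pi_\rho$ be the centered bivariate Gaussian law with unit variances and correlation $\rho$. Its Wyner common information is $\frac12\log\frac{1+\rho}{1-\rho}$; see \cite{XLC}. Yu and Tan established two achievability results for this source. The first \cite{YTexact} is
\begin{equation}
C_{\rm Exact}(\pi_\rho)\le\frac12\log\frac{1+\rho}{1-\rho}+\frac{\rho}{1+\rho}.\label{eq:UB}
\end{equation}
The second \cite{YTchannel} is
\begin{equation}
\mathcal R_{\rm Exact}(\pi_\rho)\supseteq\mathcal R(\pi_\rho).\label{eq:inner}
\end{equation}
Here $\mathcal R(\pi_\rho)$ consists of the pairs $(R_0,R)\in[0,\infty)^2$ such that, for some $\alpha,\beta\in[\rho^2,1]$ with $\alpha\beta=\rho^2$,
\begin{equation}
R\ge\frac12\log\frac1{1-\alpha},\qquad R_0+R\ge\Phi\Bigl(\sqrt{(1-\alpha)(1-\beta)}\Bigr),\label{eq:region}
\end{equation}
where
\[
\Phi(r):=\log\frac{\sqrt{1-\rho^2}}{r}+\frac{\rho r}{1-\rho^2},\qquad\Phi(0):=+\infty.
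\]

They conjectured that \eqref{eq:UB} and \eqref{eq:inner} are tight, and Yu \cite{YuGauss} proved both conjectures. His proof passes to a multi-letter maximal cross-entropy and expresses it through a Wasserstein distance. It then applies Fathi's symmetrized Talagrand inequality \cite{Fathi}, which is equivalent to the functional Blaschke--Santal\'o inequality (see \cite{Lehec,CFM} for other proofs of these inequalities). The last steps are a determinant inequality and, for channel synthesis, a concavity argument on eigenvalues.

In a later paper \cite{YuDisc}, Yu proved that the cross-entropy functional is additive on finite alphabets, and noted that the argument extends to Polish spaces. For $\pi_\rho$, that route leads to a single-letter extremal problem over couplings, which then still has to be solved.

\subsection{Main results}

The four theorems below are those of \cite{YuGauss}. What is new is the proof of the two converses, Theorems \ref{thm:CI} and \ref{thm:CS}.

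\begin{thm}\label{thm:CI}
Let $0\le\rho<1$. Every exact synthesis code for $\pi_\rho$, of any blocklength $n$, satisfies
\[
\frac1nH(W)\ge\frac12\log\frac{1+\rho}{1-\rho}+\frac{\rho}{1+\rho}.
\]
Hence $C_{\rm Exact}(\pi_\rho)$ obeys the same lower bound.
\end{thm}

Together with \eqref{eq:UB}, this determines the exact common information.

\begin{thm}
If $0\le\rho<1$, then
\[
C_{\rm Exact}(\pi_\rho)=\frac12\log\frac{1+\rho}{1-\rho}+\frac{\rho}{1+\rho}.
\]
\end{thm}

\begin{rem}
Changing the sign of $Y$ shows that for $-1<\rho<0$ the formula holds with $|\rho|$ in place of $\rho$.
\end{rem}

The same method gives the converse for channel synthesis.

\begin{thm}\label{thm:CS}
If $0\le\rho<1$, then $\mathcal R_{\rm Exact}(\pi_\rho)\subseteq\mathcal R(\pi_\rho)$.
\end{thm}

Together with \eqref{eq:inner}, this determines the admissible region.

\begin{thm}
If $0\le\rho<1$, then $\mathcal R_{\rm Exact}(\pi_\rho)=\mathcal R(\pi_\rho)$.
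\end{thm}

As in \cite{YTexact,YuGauss}, we start from the fact that each term of the mixture \eqref{eq:code} lies below the target law. We then proceed differently. The exponent of the Gaussian density is a combination of $|x+y|^2$ and $|x-y|^2$. Replacing $|x+y|^2$ by a tangent plane leaves a kernel that depends only on $x-y$, and the Pr\'ekopa--Leindler inequality then bounds $P_W(w)$ directly. The proof of Theorem \ref{thm:CI} needs no differential entropy and no optimization, and the only property of the code that enters the final average is $\E\langle X^n,Y^n\rangle=n\rho$.

\section{Proof of Theorem \ref{thm:CI}}

The proof has the form
\[
\text{pointwise domination}\ \Longrightarrow\ \text{bound on each }P_W(w)\ \Longrightarrow\ \text{bound on }H(W).
\]
Fix an exact synthesis code of blocklength $n$, and discard the values $w$ with $P_W(w)=0$. Write $|\cdot|$ for the Euclidean norm, and put
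\[
a_w=\E[X^n|W=w],\qquad b_w=\E[Y^n|W=w].
\]
Since $X^n$ and $Y^n$ are independent given $W$,
\begin{equation}
\E\langle a_W,b_W\rangle=\E\langle X^n,Y^n\rangle=n\rho.\label{eq:corr}
\end{equation}
The density of the target law at $x,y\in\R^n$ is $\pi_\rho^{\otimes n}(x,y)=Z^{-n}e^{-Q(x,y)}$, where $Z=2\pi\sqrt{1-\rho^2}$ and
\begin{equation}
Q(x,y)=\frac{|x|^2+|y|^2-2\rho\langle x,y\rangle}{2(1-\rho^2)}=\frac{|x+y|^2}{4(1+\rho)}+\frac{|x-y|^2}{4(1-\rho)}.\label{eq:Q}
\end{equation}

\subsection{Pointwise Domination}

The following inequality is immediate for almost every $(x,y)$. We choose the densities so that it holds everywhere.

\begin{lem}\label{lem:dom}
Given $W=w$, the vectors $X^n$ and $Y^n$ have bounded Borel densities $p_w$ and $q_w$ such that
\[
P_W(w)\,p_w(x)\,q_w(y)\le Z^{-n}e^{-Q(x,y)}\qquad\text{for all }x,y\in\R^n.
\]
\end{lem}

\begin{IEEEproof}
By \eqref{eq:code}, all Borel sets $S,T\subseteq\R^n$ satisfy
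\begin{equation}
P_W(w)\,P_{X^n|W=w}(S)\,P_{Y^n|W=w}(T)\le\pi_\rho^{\otimes n}(S\times T).\label{eq:sets}
\end{equation}
Taking $S$ or $T$ to be $\R^n$ shows that both conditional laws have bounded densities. Define $p_w$ and $q_w$ at each point as the lower limit, as $j\to\infty$, of the average of the corresponding density over the ball of radius $1/j$ about that point. By Lebesgue's differentiation theorem, these are densities of the same laws. Now apply \eqref{eq:sets} to the balls about $x$ and $y$, divide by their volumes, and let $j\to\infty$, using the continuity of $Q$.
\end{IEEEproof}

\subsection{A Gaussian Pr\'ekopa--Leindler Inequality}

The next lemma is a special case of the inequality of Pr\'ekopa \cite{Prekopa} and Leindler \cite{Leindler}, and is equivalent to Maurey's property $(\tau)$ for the Gaussian measure \cite{Maurey}. We include the classical proof by level sets and induction (see \cite{Gardner}), which is especially short in this case.

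\begin{lem}\label{lem:PL}
Let $A,s>0$, and let $f,g:\R^n\to[0,\infty)$ be Borel functions with
\[
f(x)g(y)\le A\,e^{-|x-y|^2/(4s)}\qquad\text{for all }x,y\in\R^n.
\]
Then $\int f\int g\le A(2\pi s)^n$, with the convention $0\cdot\infty=0$.
\end{lem}

\begin{IEEEproof}
We may assume that neither function is identically zero. Each is then bounded by a Gaussian function, so all suprema and integrals below are finite.

Let $n=1$. After multiplying $f$ and $g$ by positive constants, we may take $A=1$ and $\sup f=\sup g=m$, and then $m\le1$. For $0<t<1$, let $\ell(t)=\sqrt{8s\log(1/t)}$, which is the length of the interval $\{z:e^{-z^2/(2s)}>t\}$. If $t<m$, the sets $F=\{f>t\}$ and $G=\{g>t\}$ are nonempty. For $x\in F$ and $y\in G$ we have $t^2<e^{-(x-y)^2/(4s)}$, that is, $|x-y|<\ell(t)$. Therefore
\[
\operatorname{Leb}(F)+\operatorname{Leb}(G)\le(\sup F-\inf G)+(\sup G-\inf F)\le2\ell(t).
\]
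Integrating over $0<t<m$ gives
\[
\int f+\int g\le2\int_0^1\ell(t)\,dt=2\int e^{-z^2/(2s)}\,dz=2\sqrt{2\pi s},
\]
and so $\int f\int g\le2\pi s$ by the arithmetic--geometric mean inequality.

For $n>1$, fix $x',y'\in\R^{n-1}$ and apply the one-dimensional case to $f(x',\cdot)$ and $g(y',\cdot)$. This gives
\[
\int f(x',z)\,dz\int g(y',z)\,dz\le2\pi sA\,e^{-|x'-y'|^2/(4s)}.
\]
The two marginals thus satisfy the hypothesis in dimension $n-1$, with $2\pi sA$ in place of $A$. The lemma follows by induction.
\end{IEEEproof}

\subsection{The Probability of a Single Value}

\begin{prop}\label{prop:atom}
Each value $w$ satisfies
\[
P_W(w)\le\Bigl(\frac{1-\rho}{1+\rho}\Bigr)^{n/2}\exp\Bigl(-\frac{\langle a_w,b_w\rangle}{1+\rho}\Bigr).
\]
\end{prop}

\begin{IEEEproof}
Write $a=a_w$, $b=b_w$ and $\theta=\frac{a+b}{2(1+\rho)}$. The squared norm lies above its tangent plane at $a+b$, and $|a+b|^2\ge4\langle a,b\rangle$. Hence
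\begin{equation}
\frac{|x+y|^2}{4(1+\rho)}\ge\frac{\langle a,b\rangle}{1+\rho}+\langle\theta,x-a\rangle+\langle\theta,y-b\rangle.\label{eq:tangent}
\end{equation}
Put
\[
f(x)=p_w(x)e^{\langle\theta,x-a\rangle},\qquad g(y)=q_w(y)e^{\langle\theta,y-b\rangle}.
\]
Since $p_w$ and $q_w$ have means $a$ and $b$, Jensen's inequality gives $\int f\ge1$ and $\int g\ge1$. On the other hand, by Lemma \ref{lem:dom}, \eqref{eq:Q} and \eqref{eq:tangent},
\[
P_W(w)f(x)g(y)\le Z^{-n}\exp\Bigl(-\frac{\langle a,b\rangle}{1+\rho}\Bigr)\exp\Bigl(-\frac{|x-y|^2}{4(1-\rho)}\Bigr).
\]
Lemma \ref{lem:PL} with $s=1-\rho$ now yields
\[
P_W(w)\le P_W(w)\int f\int g\le\Bigl(\frac{2\pi(1-\rho)}{Z}\Bigr)^n\exp\Bigl(-\frac{\langle a,b\rangle}{1+\rho}\Bigr).
\]
This is the claim, because $2\pi(1-\rho)/Z=\sqrt{(1-\rho)/(1+\rho)}$.
\end{IEEEproof}

Taking logarithms, averaging over $W$ and using \eqref{eq:corr}, we obtain
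\[
H(W)=\E\log\frac1{P_W(W)}\ge\frac n2\log\frac{1+\rho}{1-\rho}+\frac{n\rho}{1+\rho}.
\]
Theorem \ref{thm:CI} is proved.

\section{Proof of Theorem \ref{thm:CS}}

When $\rho=0$, the choice $\alpha=\beta=0$ shows that $\mathcal R(\pi_0)$ is the whole quadrant. So let $0<\rho<1$. We shall repeat the argument above after rescaling the two terminals separately.

\subsection{Choice of the Parameters}

Consider a scheme as in Definition \ref{def:region}, with rates $(R_0,R)$, and put $W=(M,K)$. Then $X^n-W-Y^n$ is an exact synthesis code, so the notation and lemmas of the previous section apply. As in \cite{YTchannel,YuGauss}, we have
\begin{align}
n(R_0+R)&\ge H(K)+H(M|K)=H(W),\label{eq:sum}\\
nR&\ge H(M|K)\ge I(X^n;M|K)=I(X^n;W),\label{eq:comm}
\end{align}
where the last equality holds because $K$ is independent of $X^n$.

Define $\sigma,\tau$ by
\[
\sigma^2=\frac1n\E|X^n-a_W|^2,\qquad\tau^2=\frac1n\E|Y^n-b_W|^2,\qquad\sigma,\tau\ge0.
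\]
Both are positive, since the conditional laws have densities. We have $\E|a_W|^2=n(1-\sigma^2)$ and $\E|b_W|^2=n(1-\tau^2)$. Thus \eqref{eq:corr} and the Cauchy--Schwarz inequality give $\rho^2\le(1-\sigma^2)(1-\tau^2)$. Choose
\[
\alpha=1-\sigma^2,\qquad\beta=\rho^2/\alpha.
\]
Then $\alpha,\beta\in[\rho^2,1]$ and $\beta\le1-\tau^2$. Two uses of the arithmetic--geometric mean inequality give
\begin{equation}
\sigma\tau\le\sqrt{(1-\alpha)(1-\beta)}\le1-\frac{\alpha+\beta}2\le1-\rho.\label{eq:st}
\end{equation}
A similar second-moment estimate is used to compute Wyner's common information in \cite{XLC}.

\subsection{A Bound on the Entropy}

\begin{prop}\label{prop:entropy}
With $\sigma$ and $\tau$ as above, $H(W)\ge n\Phi(\sigma\tau)$.
\end{prop}

\begin{IEEEproof}
Put $k=\rho\sigma\tau/(1-\rho^2)$. By \eqref{eq:st}, $k\le\rho/(1+\rho)<\frac12$. In the expansion of $Q(a_w+\sigma u,b_w+\tau v)$, the only term that involves both $u$ and $v$ is $-k\langle u,v\rangle$. The same is true of $\frac14|u-v|^2+\frac{1-2k}4|u+v|^2$. Hence there are polynomials $\phi_w,\psi_w$ of degree at most two such that
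\begin{equation}
Q(a_w+\sigma u,b_w+\tau v)=\frac14|u-v|^2+\frac{1-2k}4|u+v|^2+\phi_w(u)+\psi_w(v).\label{eq:split}
\end{equation}

Let $U=(X^n-a_W)/\sigma$ and $V=(Y^n-b_W)/\tau$. Given $W$, these vectors are centered and independent, so $\E\langle U,V\rangle=0$ and $\E|U\pm V|^2=2n$. Also $\E Q(X^n,Y^n)=n$ by \eqref{eq:Q}. Taking expectations in \eqref{eq:split} therefore shows that $\phi_W(U)+\psi_W(V)$ is integrable, with
\begin{equation}
\E[\phi_W(U)+\psi_W(V)]=n-\frac n2-\frac{(1-2k)n}2=kn.\label{eq:mean}
\end{equation}

Now fix $w$, and tilt the conditional densities of $U$ and $V$ by setting
\[
f(u)=\sigma^np_w(a_w+\sigma u)e^{\phi_w(u)},\qquad g(v)=\tau^nq_w(b_w+\tau v)e^{\psi_w(v)}.
\]
Since $1-2k>0$, Lemma \ref{lem:dom} and \eqref{eq:split} give
\[
P_W(w)f(u)g(v)\le(\sigma\tau/Z)^n\,e^{-|u-v|^2/4}.
\]
By Jensen's inequality and Lemma \ref{lem:PL} with $s=1$,
\[
P_W(w)\exp\bigl(\E[\phi_w(U)+\psi_w(V)\mid W=w]\bigr)\le P_W(w)\int f\int g\le\Bigl(\frac{\sigma\tau}{\sqrt{1-\rho^2}}\Bigr)^n.
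\]
Taking logarithms and averaging with the help of \eqref{eq:mean}, we find
\[
H(W)\ge n\log\frac{\sqrt{1-\rho^2}}{\sigma\tau}+kn=n\Phi(\sigma\tau).
\]
\end{IEEEproof}

\begin{rem}
The bound $k<\frac12$ explains why Lemma \ref{lem:PL} can replace Fathi's inequality. In \cite{YuGauss}, the sharp constant in that inequality allows any transport parameter $t>0$ with $\rho t/(1-\rho^2)<1$. The values finally chosen there satisfy $t\le1-\rho$, and so lie in the lower half of this range.
\end{rem}

\subsection{The Two Rate Constraints}

Conditioning reduces differential entropy, and the Gaussian law maximizes it for a given second moment. Hence \eqref{eq:comm} gives
\[
nR\ge h(X^n)-h(X^n|W)\ge h(X^n)-h(X^n-a_W)\ge\frac n2\log\frac1{\sigma^2}=\frac n2\log\frac1{1-\alpha}.
\]
Next, $\Phi'(r)=-\frac1r+\frac{\rho}{1-\rho^2}$ is negative for $0<r\le1-\rho$. By \eqref{eq:sum}, Proposition \ref{prop:entropy} and \eqref{eq:st},
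\[
R_0+R\ge\Phi(\sigma\tau)\ge\Phi\Bigl(\sqrt{(1-\alpha)(1-\beta)}\Bigr).
\]
These are the two constraints in \eqref{eq:region}, so $(R_0,R)\in\mathcal R(\pi_\rho)$.

Finally, with $\beta=\rho^2/\alpha$, the right-hand sides in \eqref{eq:region} are continuous maps from the compact interval $\rho^2\le\alpha\le1$ to $(-\infty,+\infty]$. The set $\mathcal R(\pi_\rho)$ is therefore closed, and it contains the closure taken in Definition \ref{def:region}. Theorem \ref{thm:CS} is proved.

\begin{thebibliography}{99}

\bibitem{Wyner} A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inf. Theory}, 21(2):163--179, 1975.

\bibitem{KLE} G.~R. Kumar, C.~T. Li, and A.~El Gamal. Exact common information. In \emph{Proc. IEEE Int. Symp. Inf. Theory}, pages 161--165, 2014.

\bibitem{YTexact} L.~Yu and V.~Y.~F. Tan. On exact and $\infty$-R\'enyi common informations. \emph{IEEE Trans. Inf. Theory}, 66(6):3366--3406, 2020. arXiv:1810.00295.

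\bibitem{Cuff} P.~Cuff. Distributed channel synthesis. \emph{IEEE Trans. Inf. Theory}, 59(11):7071--7096, 2013.

\bibitem{Bennett} C.~H. Bennett, I.~Devetak, A.~W. Harrow, P.~W. Shor, and A.~Winter. The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels. \emph{IEEE Trans. Inf. Theory}, 60(5):2926--2959, 2014.

\bibitem{YTchannel} L.~Yu and V.~Y.~F. Tan. Exact channel synthesis. \emph{IEEE Trans. Inf. Theory}, 66(5), 2020. arXiv:1810.13246.

\bibitem{XLC} G.~Xu, W.~Liu, and B.~Chen. Wyner's common information: Generalizations and a new lossy source coding interpretation. arXiv:1301.2237, 2013.

\bibitem{YuGauss} L.~Yu. Exact common information and exact channel synthesis for correlated Gaussian sources. arXiv:2608.26012, 2026.

\bibitem{Fathi} M.~Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. \emph{Electron. Commun. Probab.}, 23(81):1--9, 2018.

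\bibitem{Lehec} J.~Lehec. A direct proof of the functional Santal\'o inequality. \emph{C. R. Acad. Sci. Paris, S\'er. I}, 347:55--58, 2009.

\bibitem{CFM} T.~A. Courtade, M.~Fathi, and D.~Mikulincer. Stochastic proof of the sharp symmetrized Talagrand inequality. arXiv:2407.09465, 2024.

\bibitem{YuDisc} L.~Yu. Exact common information and exact channel synthesis for correlated discrete sources. arXiv:2609.24120, 2026.

\bibitem{Prekopa} A.~Pr\'ekopa. Logarithmic concave measures with application to stochastic programming. \emph{Acta Sci. Math. (Szeged)}, 32:301--316, 1971.

\bibitem{Leindler} L.~Leindler. On a certain converse of H\"older's inequality II. \emph{Acta Sci. Math. (Szeged)}, 33:217--223, 1972.

\bibitem{Maurey} B.~Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.}, 1(2):188--197, 1991.

\bibitem{Gardner} R.~J. Gardner. The Brunn--Minkowski inequality. \emph{Bull. Amer. Math. Soc.}, 39(3):355--405, 2002.

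\end{thebibliography}

\end{document}
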